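# SHARPNESS OF THE ELMAN–GOLUB BOUND AND UNDECIDABILITY FOR THE INEXACT UZAWA ALGORITHM WITH GAUSS–SEIDEL INNER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elman and Golub bounded the convergence factor of the inexact Uzawa algorithm by a number $\hat\rho$ that depends on the factor $\rho$ of the exact algorithm and on a scaled inner tolerance $\eta$, but not on the inner method. We ask how much is gained by knowing the matrices and knowing that the inner method is Gauss–Seidel. For rational $0<\rho<1$, $0<\eta\le\min(\rho/2,\rho^2)$, and $\rho<r<\hat\rho$, it is shown that no algorithm can distinguish rational problems whose worst-case factor in exact arithmetic equals $\rho$ from those where it is at least $r$. This holds with a tridiagonal (1,1) block, a zero (2,2) block, and the outer parameter that is optimal for the exact algorithm. For $\rho>1/2$, the sufficient condition $\rho+2\eta<1$ is therefore sharp in a strong sense: convergence is undecidable for every $\eta$ with $\rho+2\eta>1$. Convergence is also undecidable when the (1,1) block is the five-point Laplacian and the constraint matrix and tolerance are arbitrary.

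**Key words.** saddle point, Uzawa, inner/outer, stopping criterion, Gauss–Seidel, undecidability

**AMS subject classifications.** primary 65F10; secondary 03D35, 93C30

## 1. Introduction.

Let $A$ be symmetric positive definite, let $C$ be symmetric positive semidefinite, and suppose that $S=BA^{-1}B^T+C$ is nonsingular. For the saddle point system

$$\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\tag{1}$$

Elman and Golub [7] studied the inexact Uzawa algorithm

$$Au_{k+1}=f-B^Tp_k+\delta_k,\qquad g_k=Bu_{k+1}-Cp_k,\qquad p_{k+1}=p_k+\alpha g_k.\tag{2}$$

Here $u_{k+1}$ comes from an inner iteration, which is stopped when its residual satisfies

$$\|\delta_k\|<\tau\|g_{k-1}\|.\tag{3}$$

All norms are Euclidean. Let $\rho=\|I-\alpha S\|$ be the convergence factor of the exact algorithm, and let $\tau\|BA^{-1}\|\le\eta$. By [7, Theorem 2.2 and Corollaries 2.3–2.4], the errors are $O(\hat\rho^k)$, where $\hat\rho=\hat\rho(\rho,\eta)$ is the positive root of

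$$\hat\rho^2=(\rho+\eta)\hat\rho+\eta.\tag{4}$$

In particular, the algorithm converges if $\rho+2\eta<1$.

This bound allows any inner method, and the experiments in [7] suggest that it is pessimistic for the usual ones. In one test with $\rho=0.92$ and $\hat\rho=1.28$, the observed factor was $1.07$ with successive overrelaxation and $0.92$ with multigrid. One might expect that an analysis of a specific inner method, using the entries of $A$ and $B$, would close most of this gap.

The purpose of this paper is to show that, for Gauss–Seidel, no general analysis can close any part of it. Fix rational numbers with

$$0<\rho<1,\qquad 0<\eta\le\min(\rho/2,\rho^2),\qquad \rho<r<\hat\rho(\rho,\eta).\tag{5}$$

This range of $(\rho,\eta)$ covers the experiments of [7]. From any Turing machine we construct a rational problem with these parameters, with $A$ tridiagonal and $C=0$. If the machine halts from every configuration, the worst-case convergence factor is exactly $\rho$. Otherwise it is at least $r$ (Theorem 5.4). Thus $\hat\rho$ is approached by a textbook inner iteration, and every computable upper bound is at least $r$ on infinitely many problems whose true factor is $\rho$. For $\rho>1/2$, the line $\rho+2\eta=1$ separates guaranteed convergence from undecidable convergence. These results assume exact arithmetic, and the matrices $B$ are constructed for the purpose; they are not discrete divergence operators.

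Later work on inexact Uzawa methods includes that of Bramble, Pasciak, and Vassilev [6], Hu and Zou [9], Zulehner [15], Bacuta [1], and Notay [12]. It gives convergence conditions and rate estimates for fixed linear inner solvers, or for nonlinear solvers of prescribed accuracy. With a fixed linear solver the convergence factor is a spectral radius, so it is computable. The undecidability proved here is caused by the test (3). We know of no earlier proof even that $\hat\rho$ can be approached with Gauss–Seidel.

Our encoding of tapes by real numbers is due to Moore [11] and Koiran, Cosnard, and Garzon [10]. Global convergence was shown to be undecidable for piecewise affine maps in [2] and for saturated linear systems in [3]. We take from [3] the idea of using Hooper's theorem [8] to control all initial states. See also [4] for NP-hardness of stability with two linear modes, and [14] for polynomial vector fields. In those works the dynamics can be designed freely within a large class. Here they are dictated by (1)–(3), and the simulation must run at nearly the largest growth rate that (4) permits. Boche, Pohl, and Poor [5] prove noncomputability results for block Gauss–Seidel minimization of computable continuous functions; our data are finitely many rational numbers.

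The paper is organized as follows. In §2 we fix conventions and treat arbitrary inner methods. In §3 we simulate a Turing machine by affine maps close to the identity, and in §4 we embed these maps in a switched version of the recurrence behind (4). In §5 we realize that recurrence by Gauss–Seidel sweeps and prove the main results. In §6 we treat the five-point Laplacian.

## 2. The inexact Uzawa algorithm.

In the Gauss–Seidel version of (2), step $k\ge1$ starts from $u_k$ and checks (3) after each sweep. If (3) is never met, which happens only when $g_{k-1}=0$, then $u_{k+1}$ is the limit of the sweeps and $\delta_k=0$. Step $k=0$ may use any positive number of sweeps. A *run* is the sequence produced from some choice of $f$, $u_0$, $p_0$, and this number. One sweep multiplies the inner residual by

$$F=I-A\,\mathrm{tril}(A)^{-1},$$

where $\mathrm{tril}(A)$ is the lower triangle of $A$, including the diagonal. It multiplies the inner error by $E=A^{-1}FA$. The spectral radius $\rho(F)$ is less than one.

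Let $e_k=u-u_k$, $\epsilon_k=p-p_k$, and $G=BA^{-1}$. From (1) and (2),

$$g_k=S\epsilon_k+G\delta_k,\qquad \epsilon_{k+1}=\epsilon_k-\alpha g_k,\qquad Ae_{k+1}=-B^T\epsilon_k-\delta_k,\tag{6}$$

and hence

$$g_k=(I-\alpha S)g_{k-1}+G(\delta_k-\delta_{k-1}).\tag{7}$$

Write $\operatorname{rate}(x_k)=\limsup_k\|x_k\|^{1/k}$. By (3) and (6), the sequences $\|e_k\|+\|\epsilon_k\|$ and $g_k$ have the same rate. The *convergence factor* $\rho_{GS}$ is the supremum of this rate over all runs.

For contrast with what follows, we note that convergence for *all* inner methods is governed by one singular value. The proof is an elementary energy argument.

**LEMMA 2.1.** *Let $\rho<1$, $D=I-\alpha S/2$, and $\chi=\tau\|D^{-1}G\|$. If $\chi<1$, every sequence satisfying* (2)–(3) *converges to the solution. If $\chi>1$, some such sequence does not.*

*Proof.* The matrix $D$ is positive definite and commutes with $S$. For $V_k=(\epsilon_k,D^{-1}S\epsilon_k)/\alpha$, (6) gives

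$$V_{k+1}-V_k=-2\|g_k\|^2+2(g_k,D^{-1}G\delta_k)\le-\|g_k\|^2+\chi^2\|g_{k-1}\|^2 .$$

If $\chi<1$, then $\sum\|g_k\|^2<\infty$, and the errors tend to zero. If $\chi>1$, choose $\delta$ such that $g=D^{-1}G\delta$ satisfies $\|\delta\|<\tau\|g\|$. Then $\delta_k=(-1)^k\delta$, $g_k=(-1)^kg$, and $\epsilon_k=(-1)^k\alpha g/2$ satisfy (3) and (6). □

## 3. Turing machines and affine programs.

We use deterministic Turing machines with one two-way infinite tape. A machine is *immortal* if it runs forever from some configuration, and *mortal* otherwise. A configuration may have any state and any tape contents, including infinitely many nonblank symbols. Hooper's theorem [8] states that no algorithm decides whether a given machine is mortal.

A *program* with $J$ rules consists of rational affine maps $\Phi_1,\dots,\Phi_J$ of $\mathbb R^4$ and rational quadratic polynomials $t_0,\dots,t_J$ with positive definite quadratic parts. We require that $t_0(\xi)=\|\xi\|^2-R^2$ with $0<R\le1$, and that $t_J\ge1$. At the point $\xi$, the program stops if $t_0(\xi)\ge0$. Otherwise it applies $\Phi_j$, where $j$ is the least index with $t_j(\xi)\ge0$. Let $M_j$ be the $5\times5$ matrix with $M_j(1,\xi)=(1,\Phi_j(\xi))$.

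A *pseudo-orbit* is an infinite sequence of points $\xi_l$ and indices $j_l\ge1$ such that, as $l\to\infty$,

$$\max_{i<j_l}t_i(\xi_l)\le o(1),\qquad t_{j_l}(\xi_l)\ge-o(1),\qquad \sum_l\|\xi_{l+1}-\Phi_{j_l}(\xi_l)\|<\infty .\tag{8}$$

**LEMMA 3.1.** *From a machine $\mathcal M$ one can compute an integer $J_0$ and, for each rational $\omega>0$, a program with $J_0$ rules and $\max_j\|M_j-I\|\le\omega$, with the following properties.*

(a) *Each configuration has a code $\xi$, and the program started at $\xi$ stops if and only if $\mathcal M$ halts from that configuration. The code is rational and computable if only finitely many symbols are nonblank.*

(b) *If the program has a pseudo-orbit, then $\mathcal M$ is immortal.*

*Proof.* Name the tape symbols $0,2,\dots,2m-2$, with $0$ the blank. Call the pair (state, scanned symbol) the control. Number the nonhalting controls $1,\dots,N$, and give all halting controls the number $0$. The tape on either side of the head forms a stack. A step from control $i$ pushes a symbol $b_i$ on one stack, pops a symbol $a$ from the other, and passes to a control $i'(i,a)$.

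For an integer $n\ge1$, let

$$\mu=1+\frac{2m}{n},\qquad\lambda=\mu^n\ge2m+1,\qquad o_i=i(n+2),\qquad R=2(\lambda+o_{N+1}),\qquad c=\frac1{8R}.$$

We will rescale at the end to make $R\le1$. Encode a stack $a_0a_1\cdots$, read from the top, by $\sum_ja_j\lambda^{-j-1}\in[0,1]$. The coordinates of $\xi$ are the two stack values, a clock $s$, and a fault counter $z$. The code of a configuration with control $i$ has $s=o_i+n+1$ and $z=0$.

For $i=N,N-1,\dots,1$, in this order, we list the following rules. In them, $x$ is the value of the stack popped by control $i$, and $x'$ is the other stack value. The fourth and fifth rules are repeated as a pair for $a=2m-2,\dots,2,0$.

| Condition | Rule | Action |
|---|---|---|
| $s\ge o_i+3/2$ | scale$_i$ | $x\leftarrow\mu x,\ \ x'\leftarrow x'/\mu,\ \ s\leftarrow s-1$ |
| $s\ge o_i+1+c/16$ | fault | $z\leftarrow z+1$ |
| $s\ge o_i+1-c/16$ | check$_i$ | $s\leftarrow s-1$ |
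| $s+cx\ge o_i+c(a+17/16)$ | fault | $z\leftarrow z+1$ |
| $s+cx\ge o_i+c(a-1/16)$ | read$_{i,a}$ | $x\leftarrow x-a,\ \ x'\leftarrow x'+b_i/\lambda,\ \ s\leftarrow s-o_i+o_{i'(i,a)}+n+1$ |
| $s\ge o_i-1/2$ | fault | $z\leftarrow z+1$ |

The list ends with a fault whose condition is $1\ge0$. The number of rules, $J_0=N(2m+4)+1$, does not depend on $n$. Let $\ell_j(\xi)$ be the left side minus the right side of the $j$th condition, and put $t_j=\ell_j+c\|\xi\|^2/(32R^2)$. On the ball $\|\xi\|\le R$ we have

$$\ell_j\le t_j\le\ell_j+c/32,\qquad |cx|\le1/8.\tag{9}$$

Start from a code with control $i\ne0$. The conditions select scale$_i$ $n$ times, then check$_i$, and then read$_{i,a}$, where $a$ is the top symbol of the popped stack. All points visited have norm less than $R$, and each condition that fails does so by at least $c/16$. By (9), the $t_j$ select the same rules. The result is the code of the next configuration. From a code with control $0$, the last rule is repeated until $\|\xi\|\ge R$. This proves (a).

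A pseudo-orbit is bounded, since $t_0(\xi_l)\le o(1)$. Only faults change $z$, and the errors in (8) are summable, so there are finitely many faults. Apply a diagonal argument to the tails of the pseudo-orbit. This gives an infinite sequence without faults that satisfies $\xi_{l+1}=\Phi_{j_l}(\xi_l)$, and satisfies the first two inequalities of (8) with $0$ in place of $o(1)$. By (9), along this sequence,

- scale$_i$ requires $o_i+4/3\le s\le o_i+n+3/2$, with no upper limit if $i=N$;
- check$_i$ requires $|s-o_i-1|\le c/8$;
- read$_{i,a}$ requires $(s-o_i)/c+x\in[a-1/8,a+9/8]$, and hence $|s-o_i|\le1/4$.

Comparing these ranges, we see that a read is followed by a scale, and that scale$_i$ is followed by scale$_i$ or check$_i$. Since scales decrease $s$, a check eventually occurs. From then on $s$ is within $c/8$ of an integer, because it changes only by integers.

The sequence therefore continues in rounds. Each round consists of $n$ scales, a check, and a read, and successive controls obey the transition rule of $\mathcal M$. A round performs

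$$x'\leftarrow(x'+b_i)/\lambda,\qquad x\leftarrow\lambda x-a,$$

and the new $x$ lies in $\mathcal I=[-1/4,5/4]$. Pushes map $\mathcal I$ into itself. After discarding finitely many rounds, we may thus assume that every stack that is ever popped has its value in $\mathcal I$ between rounds.

Match pops to earlier pushes in last-in, first-out order. Suppose that a pop of $a$ matches a push of $b$ made at the value $x\in\mathcal I$. By induction, the intervening operations on that stack cancel, so the pop produces $x+b-a\in\mathcal I$. Thus $|a-b|\le3/2$, and so $a=b$. The unmatched pops specify initial stack contents from which $\mathcal M$ runs forever. This proves (b).

Finally, the linear parts of the $\Phi_j$ are diagonal, with entries $1$ or $\mu^{\pm1}$, so they tend to $I$ as $n\to\infty$. Fix a large $n$, and then multiply all coordinates by a small rational number, renormalizing $t_0$. This makes $R$ and the translations as small as required. □

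## 4. A switched three-term recurrence.

The bound (4) comes from the majorant $\beta_k=\rho\beta_{k-1}+\eta(\beta_{k-1}+\beta_{k-2})$. We consider a vector version in which a quadratic form $q$ switches the last two terms on and off:

$$\gamma_k=P\gamma_{k-1}+W(\sigma_k\gamma_{k-1}+\sigma_{k-1}\gamma_{k-2}),\qquad\sigma_k\in\{0,1\}.\tag{10}$$

An *exact solution* has $\sigma_0=0$, and has $\sigma_{k+1}=1$ if and only if $q(\gamma_k)<0$. A *perturbed solution* satisfies, for some $0<\theta<\rho$, equation (10) up to an error $O(\theta^k)$, together with

$$\sigma_{k+1}=1\Rightarrow q(\gamma_k)\le\Delta_k,\qquad\sigma_{k+1}=0\Rightarrow q(\gamma_k)\ge-\Delta_k,\qquad\Delta_k=O(\theta^k\|\gamma_k\|+\theta^{2k}).\tag{11}$$

Neither notion changes if $q$ is multiplied by a positive number.

Fix rational $0<\rho<1$ and $0<\eta_0\le\rho^2$, an integer $j_0\ge2$, and a machine $\mathcal M$. Put $J=J_0+j_0-1$, $L=J+1$, and $d=5(L+1)+1$. Partition $\gamma\in\mathbb R^d$ into blocks $\gamma^0,\dots,\gamma^L\in\mathbb R^5$ and a last coordinate $\gamma^*$. Let

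$$P=\operatorname{diag}(\rho I_5,0,\dots,0,-\rho),\qquad\Pi=\operatorname{diag}(I_5,0,\dots,0,0).$$

Define $\beta_{-1}=0$, $\beta_0=1$, $\beta_j=(\rho+\eta_0)\beta_{j-1}+\eta_0\beta_{j-2}$, and $\nu_j=\rho(\rho\beta_j+\eta_0\beta_{j-1})$. Induction gives $\beta_j\ge(\rho+\eta_0)\hat\rho(\rho,\eta_0)^{j-1}$. Hence, for $j\ge1$,

$$\nu_j\ge\rho^2(\rho+\eta_0)\,\hat\rho(\rho,\eta_0)^{j-1}\ge\rho^2(\rho+\eta_0)^j.\tag{12}$$

We will execute rule $j$ of a program by a string of $j$ ones in $\sigma$, followed by two zeros. Long strings give growth at nearly the rate $\hat\rho(\rho,\eta_0)$.

**THEOREM 4.1.** *For each rational $\omega>0$, one can compute a rational matrix $W$ and a rational quadratic form $q$ with the following properties. The last row of $W$ is zero, $\|W-\eta_0\Pi\|\le\omega$, and $q$ is positive at the last unit vector. Moreover:*

(a) *Each configuration of $\mathcal M$ has a code $\gamma_0$, which is rational and computable if only finitely many symbols are nonblank. The exact solution starting there has rate $\rho$ if $\mathcal M$ halts. Otherwise its rate is at least $\min_{j_0\le j\le J}\nu_j^{1/(j+2)}$.*

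(b) *If $\mathcal M$ is mortal, every perturbed solution has rate at most $\rho$.*

*Proof.* Take a program from Lemma 3.1. Insert before its first rule $j_0-1$ idle rules, each with the test $\|\xi\|^2-4$ and the identity map. The program now has $J$ rules. Let $y^\ell$ denote the first coordinate of $\gamma^\ell$, and write $y=y^0$.

*Step 1: The matrix $W$.* Let $w=\min(\omega/2,\rho^2/6)$, and define

$$(W\gamma)^0=\eta_0\gamma^0+\sum_{\ell=1}^{J-1}K_\ell\gamma^\ell,\qquad(W\gamma)^\ell=w\gamma^{\ell-1}\quad(1\le\ell\le L),\qquad(W\gamma)^*=0.$$

The matrices $K_\ell$ will have zero first rows. The coordinates $y^\ell$ therefore obey a closed recurrence that does not involve the $K_\ell$.

Let $\Gamma_0$ embed $\mathbb R^5$ as block $0$, let $\Gamma_{-1}=0$, and put

$$\Gamma_j=P\Gamma_{j-1}+W(\Gamma_{j-1}+\Gamma_{j-2}),\qquad\tilde\Gamma_j=P\Gamma_j+W\Gamma_{j-1}.$$

Superscripts denote blocks. Suppose that $\gamma_0=\Gamma_0v$, $\sigma_0=0$, and $\sigma$ continues with $j$ ones and two zeros. Then (10) gives

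$$\gamma_i=\Gamma_iv\quad(i\le j),\qquad\gamma_{j+1}=\tilde\Gamma_jv,\qquad\gamma_{j+2}=\Gamma_0N_jv,\qquad N_j=\rho\tilde\Gamma_j^0.\tag{13}$$

For $\ell\ge1$ we have $\Gamma_j^\ell=w(\Gamma_{j-1}^{\ell-1}+\Gamma_{j-2}^{\ell-1})$ and $\tilde\Gamma_j^\ell=w\Gamma_{j-1}^{\ell-1}$. Thus both matrices vanish beyond block $j$, and

$$\Gamma_j^j=\tilde\Gamma_j^j=w^jI\quad(j\ge1),\qquad\Gamma_j^{j-1}-\tilde\Gamma_j^{j-1}=w^{j-1}I\quad(j\ge2).\tag{14}$$

It follows that $\Gamma_j$ involves only $K_1,\dots,K_{j-1}$, and that for $2\le j\le J$,

$$N_j=\rho(1+\rho)w^{j-1}K_{j-1}+(\text{a polynomial in }K_1,\dots,K_{j-2}).$$

We can therefore solve the equations

$$N_j=\nu_jM_j,\qquad j=2,\dots,J,\tag{15}$$

successively for rational $K_1,\dots,K_{J-1}$. If $K_1,\dots,K_{j-2}$ have zero first rows, then the polynomial has first row $(\nu_j,0,0,0,0)$. So does $\nu_jM_j$, and hence $K_{j-1}$ also has zero first row.

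When all $K_\ell$ vanish, $N_j=\nu_jI$. The solution of (15) therefore tends to zero as all $M_j\to I$. Since $J$ is fixed, Lemma 3.1 lets us choose the program so that $\|W-\eta_0\Pi\|\le\omega$.

*Step 2: The form $q$.* Let $\hat t_j$ be the quadratic form on $\mathbb R^5$ with $\hat t_j(1,\xi)=t_j(\xi)$. Start with $q_0(\gamma)=\hat t_0(\gamma^0)$ and $c_0=1$. For $j=1,\dots,J$, put

$$Q_j(v)=c_j\hat t_j(v)-q_{j-1}(\Gamma_jv),\qquad q_j(\gamma)=q_{j-1}(\gamma)+Q_j(w^{-j}\gamma^j)+c_j'\,y^j(z_jy^j-y^{j-1}).$$

Here $c_j>0$ is so large that $Q_j$ is positive definite on the vectors with zero first coordinate. The number $z_j$ is chosen so that $y^{j-1}=z_jy^j$ on the range of $\Gamma_j$. It exists because both coordinates of $\Gamma_jv$ are fixed multiples of the first coordinate of $v$, and the multiple for $y^j$ is $w^j$.

The two new terms in $q_j$ vanish on the ranges of $\Gamma_i$ and $\tilde\Gamma_i$ for $i<j$. The last term also vanishes on the range of $\Gamma_j$. For $j\ge2$, it equals $c_j'w^{2j-1}$ at $\tilde\Gamma_j(1,\xi)$, by (14). Take $c_1'=0$, take each later $c_j'$ sufficiently large, and define

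$$q(\gamma)=q_J(\gamma)+\|\gamma^L\|^2+(\gamma^*)^2+\Lambda(y^L)^2.$$

Then, for any $\Lambda$,

$$q(\Gamma_j(1,\xi))=c_jt_j(\xi)\quad(0\le j\le J),\qquad q(\tilde\Gamma_j(1,\xi))\ge1\quad(2\le j\le J,\ \|\xi\|\le2).\tag{16}$$

The form $q-\Lambda(y^L)^2$ is positive definite on the subspace $y^0=\dots=y^L=0$. So there are computable $a_1,a_2>0$, independent of $\Lambda$, with

$$q(\gamma)\ge a_1\|\gamma\|^2-a_2\sum_{\ell=0}^L(y^\ell)^2+\Lambda(y^L)^2.\tag{17}$$

We set $\Lambda=(16/w)^{2L}(a_2(L+1)+1)$.

*Step 3: Exact solutions.* Let $\gamma_0=\Gamma_0(1,\xi)$. If the program stops at $\xi$, then all $\sigma_k$ vanish and $\gamma_k=\rho^k\gamma_0$. Otherwise the program selects a rule $j\ge j_0$. By (16), $\sigma$ continues with $j$ ones and two zeros. By (13) and (15),

$$\gamma_{j+2}=\nu_j\Gamma_0(1,\Phi_j(\xi)).$$

Repeating this argument and using Lemma 3.1(a) proves (a).

*Step 4: The sign of $y_k$.* Consider now a perturbed solution. For some $b_1$,

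$$y_k=\rho y_{k-1}+\eta_0(\sigma_ky_{k-1}+\sigma_{k-1}y_{k-2})+\zeta_k,\qquad|\zeta_k|\le b_1\theta^k,\tag{18}$$

$$y_k^\ell=w(\sigma_ky_{k-1}^{\ell-1}+\sigma_{k-1}y_{k-2}^{\ell-1})+O(\theta^k),\qquad1\le\ell\le L.\tag{19}$$

Let $b_2=b_1\theta/(\rho-\theta)$. Suppose first that, for every $k\ge1$, either $|y_k|\le b_2\theta^k$ or $y_ky_{k-1}<0$. In both cases $|y_k|\le\eta_0|y_{k-2}|+O(\theta^k)$. Since $\eta_0\le\rho^2$, the rate of $y_k$ is at most $\rho$. By (19), the same holds for every $y_k^\ell$. By (11) and (17), it also holds for $\sigma_{k+1}\gamma_k$. As $\|P\|=\rho$, (10) gives $\operatorname{rate}(\gamma_k)\le\rho$.

Otherwise, after changing the sign of the solution if necessary, there is $k_1$ with $y_{k_1}>b_2\theta^{k_1}$ and $y_{k_1-1}\ge0$. Induction in (18) gives

$$y_{k+1}-b_2\theta^{k+1}\ge(\rho+\eta_0\sigma_{k+1})(y_k-b_2\theta^k)>0,\qquad k\ge k_1.\tag{20}$$

If $\sigma$ has finitely many ones, the rate is again at most $\rho$. We assume that it has infinitely many and construct a pseudo-orbit. By Lemma 3.1(b), this will prove (b).

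By (20), $y_k/\rho^k\to\infty$. Consequently,

$$\sum_{k\ge k_1}\theta^k/y_k<\infty,\qquad\gamma_k^*=O(\rho^k)=o(y_k),\qquad\Delta_k=o(\|\gamma_k\|^2).\tag{21}$$

Equation (18) gives $\rho/2\le y_k/y_{k-1}\le4$ for large $k$. Since $w\le\rho^2/6$, induction in (19) then gives $\limsup_k|y_k^\ell|/y_k\le1$ for every $\ell$.

*Step 5: Two consecutive zeros occur infinitely often.* If not, at least one of the two terms in (19) is present for all large $k$. Induction on $\ell$ gives

$$\liminf_ky_k^\ell/y_k\ge(w/16)^\ell.$$

By (17) and the choice of $\Lambda$, we have $q(\gamma_k)\ge a_1\|\gamma_k\|^2$ for large $k$. Then (11) and (21) force $\sigma_{k+1}=0$ for all large $k$, a contradiction.

*Step 6: The pseudo-orbit.* Call $k$ a starting index if $\sigma_{k-1}=\sigma_k=0$ and $\sigma_{k+1}=1$. There are infinitely many. At a large starting index, $\gamma_k^\ell=O(\theta^k)$ for $1\le\ell\le L$. Write $\gamma_k^0=y_k(1,\xi_k)$. By (11), (17), and (21), these $\xi_k$ are bounded.

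As long as the string of ones after $k$ has length at least $i$, where $i\le J$, (13) and (16) give

$$q(\gamma_{k+i})/y_k^2=c_it_i(\xi_k)+o(1),\qquad\Delta_{k+i}=o(y_k^2).$$

The case $i=0$ shows that $\|\xi_k\|\le1+o(1)$. The idle tests are then less than $-1$, while $t_J\ge1$. So the string has a length $j$ with $j_0\le j\le J$, and

$$\max_{i<j}t_i(\xi_k)\le o(1),\qquad t_j(\xi_k)\ge-o(1).$$

The second part of (16) forces a second zero. By (13) and (15),

$$\gamma_{k+j+2}^0=y_k\nu_j(1,\Phi_j(\xi_k))+O(\theta^k).$$

The $\sigma$'s remain zero up to the next starting index $k'$. Since $\theta<\rho$,

$$\gamma_{k'}^0=\rho^{k'-k-j-2}\left(\gamma_{k+j+2}^0+O(\theta^k)\right),$$

uniformly in $k'$. Hence $\xi_{k'}=\Phi_j(\xi_k)+O(\theta^k/y_k)$. These errors are summable by (21), so (8) holds. □

## 5. Realization by Gauss–Seidel sweeps.

From now on $C=0$ and $\alpha=1$. Let $P$, $W$, and $q(g)=g^TQg$ be as in Theorem 4.1, with $Q$ symmetric. The link with (10) is that the Gauss–Seidel matrix $F$ can have Jordan blocks of order two for the eigenvalue zero. On such a block, one sweep leaves a residual and two sweeps solve exactly.

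**LEMMA 5.1.** *Suppose that $\rho(F)<\rho$, that $G$ maps $\ker F$ onto $\mathbb R^d$, and that*

$$F^2B^T=0,\qquad BA^{-1}B^T=I+P,\qquad BA^{-1}FB^T=-W,\qquad BF^TFB^T=\tau^2I+Q.\tag{22}$$

*Then $\gamma_k=(-1)^kg_k$ is a perturbed solution of* (10) *for every run. Every exact solution arises in this way, from $u_0=0$, $p_0=0$, and any $f\in\ker F$ with $Gf=\gamma_0$. If $\mathcal M$ is mortal, then $\rho_{GS}=\rho$.*

*Proof.* Let step $k\ge1$ use $m_k$ sweeps, with $F^\infty=0$. Put $\sigma_k=1$ if $m_k=1$, put $\sigma_k=0$ otherwise, and put $\sigma_0=0$. The residual at the start of step $k$ is $\delta_{k-1}+B^Tg_{k-1}$. Since $F^2B^T=0$, induction gives

$$\delta_k=\sigma_kFB^Tg_{k-1}+\delta_k',\qquad\delta_k'=F^{m_1+\dots+m_k}\delta_0.$$

Here $\delta_k'=O(\theta^k)$ for any $\theta$ with $\rho(F)<\theta<\rho$. By (7) and (22),

$$g_k=-Pg_{k-1}-W(\sigma_kg_{k-1}-\sigma_{k-1}g_{k-2})+G(\delta_k'-\delta_{k-1}').$$

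This is (10) for $\gamma_k$, with an error $O(\theta^k)$. Also, $\sigma_{k+1}=1$ if and only if $\|FB^Tg_k+F\delta_k'\|<\tau\|g_k\|$. Squaring gives (11).

If $u_0=0$, $p_0=0$, and $Ff=0$, then $\delta_0=0$ and $g_0=Gf$, so the solution is exact. The exact solution starting from the last unit vector has $\sigma\equiv0$ and rate $\rho$. Together with Theorem 4.1(b), this proves the last claim. □

To solve (22) in rational numbers, we use Meyer's theorem: an indefinite rational quadratic form in five variables has a nontrivial rational zero [13, Chap. IV]. It implies that a positive definite rational form in four variables takes every positive rational value. By rational diagonalization, if $\Omega$ and $\Theta$ are rational positive definite matrices of orders $4d$ and $d$, then

$$X^T\Omega X=\Theta\quad\text{for some rational }X.\tag{23}$$

Such an $X$ can be found by enumeration. Below, $\preceq$ and $\prec$ denote the usual orderings of symmetric matrices.

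**LEMMA 5.2.** *Let $A$ be rational, with $\dim F(\ker F^2)\ge8d$. One can compute a rational $c_A>0$ with the following property. Let $H,\Theta,\Sigma$ be rational $d\times d$ matrices with $\Theta\succ0$ and $\Sigma\succ c_A(\Theta+H\Theta^{-1}H^T)$. Then one can compute a rational $B$ such that $BA^{-1}$ maps $\ker F$ onto $\mathbb R^d$ and*

$$F^2B^T=0,\qquad BA^{-1}B^T=\Sigma,\qquad BA^{-1}FB^T=H,\qquad BF^TFB^T=\Theta.$$

*Proof.* Orthogonality refers to the inner product defined by $A^{-1}$. Choose $R_1$ with $4d$ independent rational columns in $\ker F^2$, orthogonal to $\ker F$. Then $R_0=FR_1$ has independent columns in $\ker F$. Choose $R_2$ with $4d$ independent rational columns in $\ker F$, orthogonal to those of $R_0$. Let $\Omega_i=R_i^TA^{-1}R_i$, and take $c_A$ with

$$\Omega_1\preceq c_AR_0^TR_0,\qquad R_0^TR_0\preceq c_A\Omega_0.$$

By (23), choose $X$ with $X^TR_0^TR_0X=\Theta$. Put $\Psi=X^T\Omega_0X$ and

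$$B^T=R_1X+R_0X\Psi^{-1}H^T+R_2Z.$$

Then $FB^T=R_0X$, which gives the first, third, and fourth equations. Moreover,

$$BA^{-1}B^T=X^T\Omega_1X+H\Psi^{-1}H^T+Z^T\Omega_2Z.$$

The sum of the first two terms is at most $c_A(\Theta+H\Theta^{-1}H^T)\prec\Sigma$. So (23) provides a $Z$ of rank $d$ that makes the total equal to $\Sigma$. Finally, $BA^{-1}R_2=Z^T\Omega_2$ has rank $d$. □

Lemma 5.2 alone would lose a constant factor in $\eta$. To avoid this loss, we realize the dominant part $\eta_0\Pi$ of $W$ by blocks on which the estimate $\|G\delta\|\le\|G\|\,\|\delta\|$ is nearly an equality.

**LEMMA 5.3.** *Let $0<\rho<1$ and $0<\eta'<\eta\le\rho/2$ be rational. One can compute a rational positive definite tridiagonal matrix $A_1$ of order three, a rational vector $b$, and rational numbers $\eta_0\in(\eta',\eta)$ and $\tau$, such that the sweep matrix $F_1$ of $A_1$ satisfies $\rho(F_1)<\rho$ and*

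$$F_1^2b=0,\quad b^TA_1^{-1}F_1b=-\eta_0,\quad b^TA_1^{-1}b<1+\rho,\quad\|F_1b\|<\tau,\quad\tau\|A_1^{-1}b\|<\eta.$$

*Proof.* Choose rational $0<a<s$ with

$$2a^2<\rho,\qquad\frac{as}{s^2+1+2a^2}>\frac{\eta}{1+\rho}.\tag{24}$$

This is possible near $a=\sqrt{\rho/2}$, $s=\sqrt{1+\rho}$. There the left side of the second inequality equals $\sqrt{\rho(1+\rho)/2}\,/\,(2(1+\rho))$, and $\sqrt{\rho(1+\rho)/2}>\rho\ge2\eta$.

Let $A_0=\operatorname{tridiag}(a,1,a)$, of order three. It is positive definite, and its error matrix is

$$E_0=\begin{pmatrix}0&-a&0\\0&a^2&-a\\0&-a^3&a^2\end{pmatrix},$$

with eigenvalues $0,0,2a^2$. Choose a rational $c$ with $\eta_0=c^2as\in(\eta',\eta)$, and let $v=c(s-a,1,a)^T$. Then

$$E_0v=-ca(1,0,0)^T,\qquad E_0^2v=0,\qquad v^TA_0E_0v=-\eta_0,\qquad v^TA_0v=c^2(s^2+1+2a^2).$$

The last number is less than $1+\rho$ by (24).

For a positive diagonal matrix $D=\operatorname{diag}(d_1,d_2,d_3)$, put $A_1=DA_0D$ and $b=DA_0v$. Then $F_1=DA_0E_0A_0^{-1}D^{-1}$, so the spectral bound and the first three displayed assertions hold. Furthermore,

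$$\|A_1^{-1}b\|\,\|F_1b\|=c^2a\left(\frac{(s-a)^2}{d_1^2}+\frac1{d_2^2}+\frac{a^2}{d_3^2}\right)^{1/2}\left(d_1^2+a^2d_2^2\right)^{1/2}.$$

As $d_1^2\to s-a$, $d_2^2\to1/a$, and $d_3\to\infty$, this tends to $c^2as=\eta_0$. Choose a rational $D$ for which it is less than $\eta$, and a rational $\tau$ slightly larger than $\|F_1b\|$. □

Let $\mathcal P(\rho,\eta)$ be the class of problems with rational $A,B,\tau$ such that $A$ is tridiagonal, $C=0$, $\alpha=1$, $\tau\|BA^{-1}\|\le\eta$, and $S$ has extreme eigenvalues $1\pm\rho$. For these problems, $\alpha$ is optimal for the exact algorithm, whose factor is $\rho$. By [7], $\rho_{GS}\le\hat\rho(\rho,\eta)$. We can now prove the main result.

**THEOREM 5.4.** *Let $\rho,\eta,r$ be rational numbers satisfying* (5). *From any Turing machine $\mathcal M$ one can compute a problem in $\mathcal P(\rho,\eta)$ such that*

$$\rho_{GS}=\rho\quad\text{if }\mathcal M\text{ is mortal},\qquad\rho_{GS}\ge r\quad\text{if }\mathcal M\text{ is immortal}.$$

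*Consequently, no algorithm distinguishes $\rho_{GS}=\rho$ from $\rho_{GS}\ge r$ on $\mathcal P(\rho,\eta)$.*

*Proof.* Choose a rational $\eta'\in(0,\eta)$ with $\hat\rho(\rho,\eta')>r$, and take $A_1,b,\eta_0,\tau$ from Lemma 5.3. Then $\eta_0<\rho^2$. By (12), we can choose $j_0\ge2$ such that $\nu_j\ge r^{j+2}$ for all $j\ge j_0$. This fixes $d$, $P$, and $\Pi$.

Let $A_2$ be the direct sum of $8d$ copies of $A_1$. It satisfies the hypothesis of Lemma 5.2, since $F_1b\ne0=F_1^2b$. Put

$$\varphi=\tau^2-\|F_1b\|^2>0,\qquad\Sigma=I+P-(b^TA_1^{-1}b)\Pi,$$

so that $0\prec\Sigma\preceq2I$. Choose a large rational $\kappa$, and then a small rational $\omega$, such that

$$\|A_1^{-1}b\|^2+\frac{2\|A_2^{-1}\|}{\kappa^2}<\frac{\eta^2}{\tau^2},\qquad c_{A_2}\left(\frac{2\tau^2}{\kappa^2}+\frac{2\kappa^2\omega^2}{\varphi}\right)<\lambda_{\min}(\Sigma).\tag{25}$$

Take $W$ and $Q$ from Theorem 4.1, with $Q$ scaled so that $\|Q\|\le\varphi/2$. Let

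$$H=\eta_0\Pi-W,\qquad\Theta=\kappa^{-2}\left(\tau^2I+Q-\|F_1b\|^2\Pi\right).$$

Then $\|H\|\le\omega$ and $(\varphi/2)I\preceq\kappa^2\Theta\preceq2\tau^2I$. By (25), Lemma 5.2 applies to $A_2$ with these $H,\Theta,\Sigma$, and yields a matrix $B_2$. Define $B_1$ by $B_1^Tg=g^0\otimes b$, where $g^0$ is block $0$ of $g$, and set

$$A=\operatorname{diag}(I_5\otimes A_1,\ \kappa^2A_2),\qquad B=(B_1\quad\kappa B_2).$$

The matrix $F$ is a direct sum of copies of $F_1$, so $\rho(F)<\rho$. Also $F^2B^T=0$, and $G$ maps $\ker F$ onto $\mathbb R^d$. Adding the contributions of the two diagonal blocks gives

$$BA^{-1}B^T=(b^TA_1^{-1}b)\Pi+\Sigma,\qquad BA^{-1}FB^T=-\eta_0\Pi+H,\qquad BF^TFB^T=\|F_1b\|^2\Pi+\kappa^2\Theta.$$

These are the remaining equations of (22). Since $\|B_2A_2^{-1}\|^2\le\|A_2^{-1}\|\,\|\Sigma\|$, the first inequality of (25) gives $\tau\|BA^{-1}\|<\eta$. The eigenvalues of $S=I+P$ are $1+\rho$, $1$, and $1-\rho$. So the problem belongs to $\mathcal P(\rho,\eta)$.

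The two assertions about $\rho_{GS}$ follow from Lemma 5.1 and Theorem 4.1(a). Every choice of a large or small parameter can be made by search, because the required inequalities are decidable. The last assertion follows from Hooper's theorem. □

**COROLLARY 5.5.** *Let $\rho,\eta,r$ be as in Theorem 5.4. The supremum of $\rho_{GS}$ over $\mathcal P(\rho,\eta)$ is $\hat\rho(\rho,\eta)$. Any algorithm that returns a rational upper bound for $\rho_{GS}$ on every problem in $\mathcal P(\rho,\eta)$ returns at least $r$ on infinitely many problems with $\rho_{GS}=\rho$.*

*Proof.* For the first claim, take an immortal machine and let $r\to\hat\rho$. For the second, suppose there were only finitely many such problems. A machine would then be mortal if and only if its problem either received a bound below $r$ or belonged to that finite list. This contradicts Hooper's theorem. □

**COROLLARY 5.6.** *Let $1/2<\rho<1$ and $\eta>0$ be rational. If $\rho+2\eta<1$, every run converges for every problem in $\mathcal P(\rho,\eta)$. If $\rho+2\eta>1$, then:*

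(a) *It is undecidable, given a problem in $\mathcal P(\rho,\eta)$, whether every run converges.*

(b) *There is a single problem in $\mathcal P(\rho,\eta)$ for which it is undecidable, given a rational $f$, whether the run from $u_0=0$, $p_0=0$ converges.*

*Proof.* The first statement is the result of [7]. If $\rho+2\eta>1$, replace $\eta$ by $\min(\eta,\rho/2)$. This does not enlarge the class, and it preserves $\rho+2\eta>1$. Since $\rho/2<\rho^2$, we may take $r>1$ in (5), and (a) follows from Theorem 5.4.

For (b), apply the construction to a machine whose halting problem from finite configurations is undecidable. Given such a configuration, compute its code $\gamma_0$ and a rational $f\in\ker F$ with $Gf=\gamma_0$. By Lemma 5.1 and Theorem 4.1(a), the run has rate $\rho$ if the machine halts, and rate at least $r>1$ otherwise. □

*Remark* 5.1. In Theorem 5.4 the order of the system grows with the machine; in Corollary 5.6(b) it is fixed. We have not treated the borderline case $\rho+2\eta=1$, or the threshold for $\rho\le1/2$. The proof uses a defective zero eigenvalue of $F$, so it does not cover successive overrelaxation with a parameter other than one.

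## 6. Model problem: The five-point Laplacian.

The special blocks of §5 are needed only to reach the constant $\hat\rho$. Undecidability already holds for the standard five-point matrix on an $n\times n$ grid, with Dirichlet conditions and lexicographic ordering. This is the scalar velocity block of the Stokes discretizations in [7]. Write it as

$$A=4I-U-U^T,\qquad(Uv)_{ij}=v_{i+1,j}+v_{i,j+1},$$

with values outside the grid taken to be zero. Then $E=(4I-U^T)^{-1}U$.

For $1\le s\le n$, let $V_s$ be the $s$-dimensional space of vectors supported on the diagonal $i+j=s+1$. We have $UV_1=0$, and $U$ maps $V_{s+1}$ onto $V_s$ for $s\le n-1$. Hence each $V_s$ contains a vector $z\ne0$ with $Uz=0$. If $s\le n-2$, then $(4I-U^T)z$ lies in $V_s+V_{s+1}$, so it equals $Uv$ for some $v$. Thus $Ev=z$ and $Ez=0$. Since $E$ and $F$ are similar,

$$\dim F(\ker F^2)\ge n-2.\tag{26}$$

**THEOREM 6.1.** *Let $A$ be the five-point matrix, $C=0$, and $\alpha=1$. Given $n$ and rational $B$ and $\tau$, it is undecidable whether every run of the inexact Uzawa algorithm with Gauss–Seidel inner iteration converges. This remains true when $B$ has full row rank and $\alpha=1$ is optimal for the exact algorithm.*

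*Proof.* Given $\mathcal M$, take $j_0=2$. This fixes $d$ independently of $\rho$ and $\eta_0$. Let $n=8d+2$, so that Lemma 5.2 applies by (26). For a rational $\tau>0$, put

$$x=4c_A\tau^2,\qquad\rho=1-x,\qquad\eta_0=4x,\qquad\omega=x.$$

Choose $\tau$ so small that $x<1/10$, $\rho>\rho(F)$, and $(1+200c_A^2)x<1$. Then $\eta_0\le\rho^2$.

Take $W$ and $Q$ from Theorem 4.1, with $Q$ scaled so that $\|Q\|\le\tau^2/2$, and let $\Theta=\tau^2I+Q$. Since $\|W\|\le5x$ and the last row of $W$ is zero,

$$c_A(\Theta+W\Theta^{-1}W^T)\preceq\tfrac38xI+200c_A^2x\operatorname{diag}(1,\dots,1,0)\prec\operatorname{diag}(1,\dots,1,x)\preceq I+P.$$

Lemma 5.2, with $H=-W$ and $\Sigma=I+P$, gives a matrix $B$ satisfying the hypotheses of Lemma 5.1. The extreme eigenvalues of $S$ are $1\pm\rho$, so $B$ has full row rank and $\alpha=1$ is optimal.

If $\mathcal M$ is mortal, then $\rho_{GS}=\rho<1$, and every run converges. By (12), $\nu_j\ge(1-x)^2(1+3x)^2>1$ for $j\ge2$. So if $\mathcal M$ is immortal, some run diverges, by Theorem 4.1(a). Hooper's theorem completes the proof. □

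## REFERENCES

[1] C. BACUTA, *A unified approach for Uzawa algorithms*, SIAM J. Numer. Anal., 44 (2006), pp. 2633–2649.

[2] V. D. BLONDEL, O. BOURNEZ, P. KOIRAN, C. H. PAPADIMITRIOU, AND J. N. TSITSIKLIS, *Deciding stability and mortality of piecewise affine dynamical systems*, Theoret. Comput. Sci., 255 (2001), pp. 687–696.

[3] V. D. BLONDEL, O. BOURNEZ, P. KOIRAN, AND J. N. TSITSIKLIS, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., 62 (2001), pp. 442–462.

[4] V. D. BLONDEL AND J. N. TSITSIKLIS, *Complexity of stability and controllability of elementary hybrid systems*, Automatica, 35 (1999), pp. 479–489.

[5] H. BOCHE, V. POHL, AND H. V. POOR, *Iterative optimization of multidimensional functions on Turing machines under performance guarantees*, arXiv:2501.13038, 2025.

[6] J. H. BRAMBLE, J. E. PASCIAK, AND A. T. VASSILEV, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

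[7] H. C. ELMAN AND G. H. GOLUB, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 31 (1994), pp. 1645–1661.

[8] P. K. HOOPER, *The undecidability of the Turing machine immortality problem*, J. Symbolic Logic, 31 (1966), pp. 219–234.

[9] Q. HU AND J. ZOU, *Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems*, Numer. Math., 93 (2002), pp. 333–359.

[10] P. KOIRAN, M. COSNARD, AND M. GARZON, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[11] C. MOORE, *Unpredictability and undecidability in dynamical systems*, Phys. Rev. Lett., 64 (1990), pp. 2354–2357.

[12] Y. NOTAY, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 122–146.

[13] J.-P. SERRE, *A Course in Arithmetic*, Springer-Verlag, New York, 1973.

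[14] I. O. SHEVCHENKO, J. LIU, AND X. LIU, *Global asymptotic stability of homogeneous polynomial vector fields is undecidable*, arXiv:2610.12434, 2026.

[15] W. ZULEHNER, *Analysis of iterative methods for saddle point problems: A unified approach*, Math. Comp., 71 (2002), pp. 479–505.
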